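# A Sharp-Constant, Exact-Radius Characterization of Discrete Identity Testing at Fixed Error Levels

Claude

*Autonomous unpublished manuscript*

## Abstract

Let $N^*(q,\varepsilon)$ be the number of samples required to tell a known finite distribution $q$ from all $p$ with $\mathrm{TV}(p,q)>\varepsilon$. Recent work determines $N^*$ up to constant factors. We determine its leading constant. Fix error levels $\alpha,\beta>0$ with $\alpha+\beta<1$, and fix $\eta>0$. We give explicit linear programs whose sample threshold is within a factor $1+\eta$ of $N^*$ for every finite $q$ and every $\varepsilon$, provided only that $N^*$ exceeds a constant depending on $(\alpha,\beta,\eta)$. The radius is not perturbed, and no regularity of $q$ is assumed. For rational inputs, a polynomial-time algorithm returns $\widehat N$ with $N^*\le\widehat N\le\max\{(1+\eta)N^*,C\}$. The constant $C$ and the degree of the polynomial depend only on $(\alpha,\beta,\eta)$.

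The proof replaces the sample by a reduced Gaussian–Poisson experiment and transfers tests in both directions. A stability argument then shows that slightly more data recovers the small losses in radius and in error probability.

## 1 Introduction

In identity testing, we must decide whether samples come from a known distribution $q$ or from a distribution more than $\varepsilon$ away in total variation. The instance-optimal problem is to find the number of samples required for each pair $(q,\varepsilon)$.

Valiant and Valiant [VV17] gave upper and lower bounds that use different multiples of $\varepsilon$. Canonne [Can24] asked for an efficiently computable characterization at the given radius. Zheng [Zhe26] obtained one at error $1/3$: the threshold of a convex moment program equals the sample complexity up to universal factors. Zhang [Zha26] determined the sample complexity up to universal factors for every error probability at most $1/3$, and surveys several other recent solutions of the constant-error problem. All these results leave the leading constant undetermined.

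At fixed error levels, including $1/3$, we replace the universal factors by $1+\eta$. The result covers every finite reference and every radius, once the sample complexity exceeds a constant independent of the instance. It keeps the exact radius and polynomial-time computability of [Zhe26]. Our programs differ from the moment program of that paper, and their size is polynomial rather than always linear. We do not optimize the dependence on $\eta$. Unlike the bounds of [Zha26], ours are not uniform as the error levels tend to zero.

**A boundary instance.** Take $q=(1-a,a/k,\dots,a/k)$ and $\varepsilon=a\le1/4$. At error $1/3$, the sample complexity is $\Theta(k^{2/5}/a)$ [Zhe26]. Appendix A shows that, as $k\to\infty$,
$$N^*=(c_*+o(1))\,\frac{(1-a)^{1/5}k^{2/5}}{a},\qquad c_*\approx0.658.$$
The constant comes from a tradeoff between a Gaussian shift in the largest count and a Poisson number of collisions in the tail.

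**The reduced experiments.** A scale computed from $q$ and the sample size sorts the atoms into groups. In the *block program*, boundedly many heavy atoms are observed separately. The others are summarized by their total count, one weighted quadratic statistic, and boundedly many collision counts. These approximations fail when a bounded number of observations can decide the problem. For that case, the *front program* keeps all counts on a set of bounded expected total count. In both cases we solve the reduced minimax problem itself, which is a linear program in the test.

**From approximation to sample complexity.** The reductions perturb the error probabilities slightly, and the block reduction also perturbs the radius. A priori, either change could alter the sample complexity by a large factor. We show that a small fraction of additional data strictly lowers both errors, uniformly over instances. We also measure the radius in a unit in which a small loss can always be recovered.

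**Relation to earlier sharp results.** Gupta and Price [GP22] and Kipnis [Kip23, Kip26] obtain leading constants for the uniform reference in particular asymptotic regimes. Dang, McKelvie, Valiant, and Wang [DMVW23] allow general references, but their lower bound concerns the error exponent when every atom is subdivided indefinitely. Our theorem concerns the given instance at fixed errors.

Several ingredients are known. The quadratic weights are those of [VV17]. The two-point laws, the quadratic variance bound, and inequality (4) appear in [Zhe26]. Sums of $q_i^{2/3}$ and $q_i^{3/2}$ on either side of a cutoff, the statistic $\sum\sqrt{q_i}X_i$, the truncation of the largest atom, and paired signs are used in [Zha26]. Section 5 uses Le Cam's likelihood expansion [vdV98, Chapter 7]. Our contribution is the pair of reductions that preserve the leading constant, together with the stability arguments.

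**Organization.** Section 2 states the theorem and Section 3 collects tools. Sections 4–6 treat the block program, and Section 7 treats the front program. Sections 8 and 9 prove the characterization and give the algorithm. The appendix evaluates two examples.

## 2 Statistical conventions and the characterization

Let $q_1\ge\dots\ge q_k\ge0$ be a probability vector and let $\varepsilon>0$. Fix $\alpha,\beta>0$ with $\alpha+\beta<1$; all constants may depend on them. Tests may be randomized and are identified with their rejection probabilities. Let $N^*=N^*(q,\varepsilon)$ be the least fixed sample size that allows type-I error at most $\alpha$ and type-II error at most $\beta$ against every $p$ with $\mathrm{TV}(p,q)>\varepsilon$. A test has *offset* $e$ if its errors are at most $\alpha+e$ and $\beta+e$. Negative offsets are allowed.

For real $n>0$, put $\lambda=nq$, $\mu=np$, and $\delta=\mu-\lambda$. Write $\mu(E)=\sum_{i\in E}\mu_i$ and $x_-=\max\{-x,0\}$. We call $\mu$ *far* if its deficit $\sum_i(\delta_i)_-$ exceeds $n\varepsilon$. Equivalently, its overlap $\sum_i\min\{\lambda_i,\mu_i\}$ is below $n(1-\varepsilon)$. A *Poisson sample of rate $c$* consists of independent counts $X_i\sim\mathrm{Poi}(c\mu_i)$.

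Each program below specifies a null law and a family of alternatives $\theta$. Its value is
$$V_n=\min\{b\ge0:\ 0\le\phi\le1,\ \ \mathbb E_0\phi\le\alpha,\ \ \mathbb E_\theta(1-\phi)\le b\text{ for all alternatives }\theta\}.\tag{1}$$
The construction uses rational constants $\kappa,\tau_0,1/M,1/n_1$. They are chosen sufficiently small in this order, depending only on $(\alpha,\beta,\eta)$. Define
$$f(x,\tau)=\min\{x^{3/2}\tau^{1/2},\,x^{2/3}\tau^{4/3}\},\qquad
\Omega(\tau)=\sum_i f\bigl(\min\{\lambda_i,n-\lambda_i\},\tau\bigr),$$
$$\psi(x)=\sqrt x/2\quad(0\le x\le1),\qquad\psi(x)=x/(1+x)\quad(x\ge1).$$
The function $\psi$ is increasing and concave.

### 2.1 The block program

Suppose $\Omega(\tau_0)\ge1$, and choose $\tau\le\tau_0$ with $\Omega(\tau)=1$. The proofs use only $1\le\Omega(\tau)\le2$.

The *heavy* atoms are $H=\{i:\tau^2\lambda_i\ge\kappa\}$. The others form the *light* set $L$, with mass $\Lambda=\lambda(L)$. Each heavy atom is a *cell* with $a_i=\tau^2\lambda_i$. The whole light set is cell $0$, with $a_0=\tau^2\Lambda$. Divide $L$ into blocks:

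- The *upper block* $U$ contains the light atoms with $\lambda_i\ge\tau/\kappa$. Put $w_U=\sum_Uf(\lambda_i,\tau)$.
- The *bins* $I_j$ are obtained by cutting the range $[\kappa\tau,\tau/\kappa)$ of values $\lambda_i$ into $O(\kappa^{-1}\log(1/\kappa))$ intervals with endpoint ratio at most $1+\kappa$. Put $m_j=\tau\lambda(I_j)$ and $v_j=\frac12\sum_{I_j}\lambda_i^2$.
- The *dust* $D$ contains the atoms with $\lambda_i<\kappa\tau$. Put $w_D=\sum_Df(\lambda_i,\tau)$.

At *information level* $s>0$, the block experiment has the following independent observations.

| Part | Kept when | Parameter | Observation |
|---|---|---|---|
| cell $i$ | $a_i\ge\kappa^3$ | $y_i\in\mathbb R$ | $G_i\sim\mathcal N(y_i,a_i/s)$ |
| $U$ | $w_U\ge\kappa^{1/4}$ | $t\ge0$ | $G_U\sim\mathcal N(t\sqrt{w_U/2},1/s)$ |
| $I_j$ | $v_j\ge\kappa^3$ | $x_j\ge0$ | $C_j\sim\mathrm{Poi}(sv_j(1+x_j))$ |
| $D$ | $w_D\ge\kappa^3$ | $u>0$ | $C_D\sim\mathrm{Poi}(suw_D/2)$ |

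Under the null, all parameters are zero. A parameter $\theta=(y,t,x,u)$ must satisfy $\sum_iy_i=0$ over the kept cells. Its deficit is
$$\Delta(\theta)=\sum_{i\in H}(y_i)_-+\frac{w_U\sqrt t}{2}+\sum_jm_j\psi(x_j)+\tau\lambda(D)-\frac{w_D}{u}.\tag{2}$$
Terms containing the parameter of a discarded block are omitted; $\tau\lambda(D)$ is always present.

Put $\Theta(\rho')=\{\theta:\Delta(\theta)\ge\rho'\}$ and $\rho=\tau n\varepsilon$. The block program is (1) with $s=1$ and alternatives $\Theta(\rho)$. Its dimension is bounded in terms of $\kappa$. We call $(s,\rho')$ *solvable with offset $e$* if some test at level $s$ has offset $e$ against $\Theta(\rho')$. The level can always be lowered by adding Gaussian noise and thinning the Poisson counts.

### 2.2 The front program

Suppose $\Omega(\tau_0)<1$. The proofs use only $\Omega(\tau_0)\le2$. The experiment observes independent counts $X_i\sim\mathrm{Poi}(\nu_i)$ on a set $F$, with $\nu=\lambda|_F$ under the null.

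If $q_1>1/2$, take $F=\{2,\dots,k\}$. The alternatives are the vectors $\nu\ge0$ with
$$\max\Bigl\{\sum_F(\nu_i-\lambda_i)_+,\ \sum_F(\lambda_i-\nu_i)_+\Bigr\}>n\varepsilon.$$

If $q_1\le1/2$, let $F$ be the shortest initial segment with $\lambda(F)\ge M$. Put
$$\ell=\min_F\lambda_i,\qquad B=\max\Bigl\{\sum_{i\notin F}\lambda_i^{3/2},\ M^{1/4}\sqrt\ell\Bigr\}.$$
The experiment also observes an independent $C\sim\mathrm{Poi}(v)$, with $v=0$ under the null. The alternatives are the pairs $\nu\ge0$, $v>0$ with
$$\sum_F\min\{\lambda_i,\nu_i\}+\frac{B^2}{2v}<n(1-\varepsilon).\tag{3}$$

With $V_n$ now defined in every case, let $R(q,\varepsilon)=\inf\{n\ge n_1:V_n\le\beta\}$.

**Theorem 2.1 (Sharp-constant sample complexity).** *Fix $\alpha,\beta,\eta>0$ with $\alpha+\beta<1$. The constants can be chosen so that, for every finite $q$, every $\varepsilon>0$, and every real $n\ge n_1$,*
$$V_n\le\beta\ \Longrightarrow\ N^*\le(1+\eta)n,\qquad V_n>\beta\ \Longrightarrow\ N^*>\frac n{1+\eta}.$$
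*Consequently,*
$$\frac{N^*(q,\varepsilon)}{1+\eta}\le R(q,\varepsilon)\le\max\{(1+\eta)N^*(q,\varepsilon),\ n_1\}.$$
*For explicit rational $q$ and $\varepsilon$, a deterministic algorithm returns an integer $\widehat N$ with $N^*\le\widehat N\le\max\{(1+\eta)N^*,2n_1\}$. Its bit complexity is polynomial for fixed $(\alpha,\beta,\eta)$.*

A nonempty alternative has $N^*\ge1$. Thus taking $\eta=1$ and $\alpha=\beta=1/3$ also recovers a characterization up to universal factors on all such instances.

## 3 Scalar laws, collisions, and weak tests

**Lemma 3.1.**

(a) *For each $x\ge0$, there is a variable $Z\in[-1,\max\{1,x\}]$ with $\mathbb EZ=0$, $\mathbb EZ^2=x$, and $\mathbb EZ_-=\psi(x)$.*

(b) *Every square-integrable $Z\ge-1$ satisfies $\mathbb EZ_-\le\psi(\mathbb EZ^2)+|\mathbb EZ|/2$.*

(c) *For scalars $\lambda,\mu\ge0$ and $w>0$ with $w\ge2\sqrt\lambda$, we have $\min\{\lambda,\mu\}\ge2\mu\sqrt\lambda/w-\mu^2/w^2$.*

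*Proof.* (a) If $x\le1$, take $\pm\sqrt x$ with equal probabilities. Otherwise take $x$ with probability $1/(1+x)$ and $-1$ with the remaining probability.

(b) Put $x=\mathbb EZ^2$. If $x\le1$, use $Z_-=(|Z|-Z)/2$. If $x\ge1$, take expectations in $z_-\le(z-x)^2/(1+x)^2$. This holds for $z\ge-1$, because the right side is nonnegative and convex, and at $-1$ it has value one and slope at least $-1$.

(c) The right side equals $\lambda-(\sqrt\lambda-\mu/w)^2$ and is also at most $\mu$. □

**Lemma 3.2.** *Let $\nu_i\in[0,\zeta]$ be independent, where $\zeta\le1/2$. Put $\bar\nu_i=\mathbb E\nu_i$ and $r_i=\mathbb E\nu_i^2/2$. Given $\nu$, draw independent $X_i\sim\mathrm{Poi}(\nu_i)$.*

(a) *The number of $i$ with $X_i\ge2$ is within $O(\zeta\sum r_i)$ of $\mathrm{Poi}(\sum r_i)$ in total variation.*

(b) *Draw independent $N_i\sim\mathrm{Poi}(r_i)$. Set $X_i'=2$ if $N_i\ge1$, and otherwise draw $X_i'\sim\mathrm{Bernoulli}(\bar\nu_i)$. Then $X$ and $X'$ are within $O((\zeta\sum r_i)^{1/2})$ in total variation.*

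*Proof.* We have $r_i\le\zeta\bar\nu_i/2$ and
$$\mathbb P(X_i=1)=\bar\nu_i+O(r_i),\quad\mathbb P(X_i=2)=r_i(1+O(\zeta)),\quad\mathbb P(X_i\ge3)=O(\zeta r_i).$$
Part (a) follows from $\mathrm{TV}(\mathrm{Bernoulli}(r),\mathrm{Poi}(r))\le r^2$. The same three estimates hold for $X_i'$. Hence the squared Hellinger distance in coordinate $i$ is $O(r_i^2/\bar\nu_i+\zeta r_i)=O(\zeta r_i)$. Summing proves (b). □

We also use the following bound [Zhe26, (9)], valid for every nonnegative random intensity:
$$\mathrm{TV}(\mathbb E\,\mathrm{Poi}(\nu),\mathrm{Poi}(\mathbb E\nu))\le\operatorname{Var}\nu.\tag{4}$$
It follows from Taylor's formula, since the second derivative of the Poisson law in its mean has $\ell^1$ norm at most four.

**Screens.** A *screen* is an additional rejection rule. It rarely rejects the null, and it rejects with high probability every alternative that violates a stated bound. After adding it to a test, we may assume that bound. Chebyshev's inequality supplies two screens.

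First, suppose $W$ has mean $\Gamma\ge0$, with $\Gamma=0$ under the null, and
$$\operatorname{Var}W=O(1+\Gamma^{3/2}).\tag{5}$$
Rejecting when $W>K/2$ screens for $\Gamma\le K$, with errors $O(K^{-1/2})$. An example is $W=\sum b_i[(X_i-\lambda_i)^2-X_i]$, where $0\le b_i\le1$ and $\sum b_i^2\lambda_i^2=O(1)$. Here $\Gamma=\sum b_i\delta_i^2$ and
$$\operatorname{Var}W=\sum b_i^2(2\mu_i^2+4\mu_i\delta_i^2)\le4\sum b_i^2\lambda_i^2+4\Gamma+4\Gamma\max_ib_i\lambda_i+4\Gamma^{3/2}.$$

Second, for weights $g_i\ge0$, put $\zeta=(\max g_i)(1+\sum g_i\lambda_i)$ and suppose $\zeta\le1$. The variance of $\sum g_iX_i$ is at most $\zeta(1+|\sum g_i\delta_i|)$. Rejecting deviations larger than $\zeta^{1/4}$ screens for $|\sum g_i\delta_i|\le2\zeta^{1/4}$, with errors $O(\sqrt\zeta)$. After rescaling, both screens work at any constant rate.

**Weak tests.** A *weak test with margin $c_0>0$* is a statistic $\omega\in[-1,1]$ with mean at most $-c_0$ under the null and at least $c_0$ under every alternative.

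**Lemma 3.3.** *If $W$ satisfies (5) and $\Gamma\ge c_1>0$ under every alternative, then there is a weak test. Its margin depends only on $c_1$ and the constant in (5).*

*Proof.* Let $Y$ be $W/A$ clipped to $[-1,1]$. Then $|Y-W/A|\le W^2/A^2$, so $\mathbb E_0Y=O(A^{-2})$. Under an alternative, $\mathbb EW^2\le C_1\Gamma^2$ for some constant $C_1\ge1$. If $\Gamma\le A/(2C_1)$, this gives $\mathbb EY\ge c_1/(2A)$. Otherwise $\mathbb P(W<\Gamma/2)=O(A^{-1/2})$, so $\mathbb EY\ge1/(4C_1)-O(A^{-1/2})$. For a large constant $A$, take $\omega=(Y-c_1/(4A))/2$. □

From now on, $\gamma<1/100$ is fixed and $1/\gamma$ is an integer.

**Lemma 3.4 (Strict improvement).** *Suppose a test uses $1/\gamma$ independent, identically distributed pieces of data. Given one more piece and an independent weak test with margin $c_0$, each of its two error bounds $a$ can be simultaneously replaced by $a-c_0\gamma a(1-a)/2$.*

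*Proof.* Let $\phi$ be the value of the test, and let $\phi'$ be its value after the extra piece replaces a uniformly chosen piece. Put $\bar\phi=(\phi+\phi')/2$ and $P=\mathbb E\phi$. The Efron–Stein inequality [ES81] gives $\operatorname{Var}\phi\le\mathbb E(\phi-\phi')^2/(2\gamma)$. Therefore
$$\mathbb E\bar\phi(1-\bar\phi)=\mathbb E\phi(1-\phi)+\tfrac14\mathbb E(\phi-\phi')^2\ge\tfrac\gamma2P(1-P).$$
The function $\bar\phi+\omega\bar\phi(1-\bar\phi)$ lies in $[0,1]$. By independence, its mean moves from $P$ in the desired direction by at least $c_0\gamma P(1-P)/2$. Finally, $a\mapsto a-c_0\gamma a(1-a)/2$ is increasing. □

## 4 Upper bounds from the block program

In Sections 4 and 5, $\gamma,\sigma,\xi>0$ are fixed, $K$ is a sufficiently large constant, and $K'=\log(1/\kappa)$. Implicit constants may depend on $\gamma$ and $K$, and $O_\kappa$ also allows dependence on $\kappa$. A quantity is $o(1)$ if it can be made uniformly small by taking $\kappa$ small and then $\tau_0$ small.

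### 4.1 Estimates common to both bounds

At most one atom has $\lambda_i>n/2$, and if it is light then $f(\lambda_i,\tau)\le\kappa^{2/3}$. Hence $\sum_Lf(\lambda_i,\tau)\le3$. The definitions give $|H|=O(\kappa^{-2/3})$ and
$$\tau^2\lambda(U)\le3\kappa^{1/3},\qquad\sum_jm_j\le3\kappa^{-1/2},\qquad\sum_D\lambda_i^2\le3\sqrt\kappa,\qquad2\kappa v_j\le m_j\le\frac{2v_j}\kappa.\tag{6}$$
In particular, the discarded bins have $\sum m_j=o(1)$.

Put $b_i=\min\{1,(\tau/\lambda_i)^{2/3}\}$, with $b_i=1$ when $\lambda_i=0$. Then $\sum_Lb_i^2\lambda_i^2\le3$, and on $U$,
$$b_i\le\kappa^{2/3},\qquad b_i\lambda_i\le\kappa^{1/3},\qquad\sum_Ub_i^2\lambda_i^2=\tau^2\sum_Ub_i^{-1}=w_U.\tag{7}$$

Define the normalized light overlaps
$$\mathrm{ov}(\nu)=\tau\sum_L\min\{\lambda_i,\nu_i\},\qquad\mathrm{ov}(\theta)=\tau\Lambda+\sum_H(y_i)_--\Delta(\theta).$$
If $y_i=\tau\delta_i$ on $H$, then
$$\tau\sum_i(\delta_i)_--\Delta(\theta)=\mathrm{ov}(\theta)-\mathrm{ov}(\mu).\tag{8}$$

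Multiplying $\nu$ by $r>0$ multiplies its overlap by a factor between $1$ and $r$. Also $\mathrm{ov}(\theta)\le\tau\lambda(L\setminus D)+w_D/u$. If $\Lambda\ge\tau^{-1/2}$, $u\ge2\sqrt\kappa$, and $r=1+O(K'/\sqrt\Lambda)$, then (6) gives
$$|r-1|\,\mathrm{ov}(\theta)\le O\bigl(K'\tau\sqrt{\lambda(L\setminus D)}\bigr)+O_\kappa(\tau^{1/4})=o(1).\tag{9}$$
Thus such a rescaling preserves either comparison between $\mathrm{ov}(\nu)$ and $\mathrm{ov}(\theta)$, up to $o(1)$.

If $\Lambda<\tau^{-1/2}$, then cell $0$ and all light blocks are discarded, because $f(x,\tau)\le\tau x$. Both overlaps in (8) are then $o(1)$.

### 4.2 The test

**Proposition 4.1.** *Let $1\le s\le2$. If $(s,\rho-\xi)$ is solvable with offset $e$, then a Poisson sample of rate $c=(1+\gamma)^2s$ admits an identity test with offset $e+\sigma/2$.*

*Proof.* We may take the block test to be nondecreasing in every Poisson count. Indeed, against a finitely supported prior, the Neyman–Pearson test has this property: it rejects when $C_D\ge1$, and the likelihood ratio is nondecreasing in $C_j$ because $x_j\ge0$. The nondecreasing tests of a given level form a convex, weak-* compact set, on which each power is affine and continuous. The minimax theorem therefore gives one such test that works against all alternatives.

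We construct approximate block observations from the sample. For each far $\mu$ satisfying the screened bounds, we also find a corresponding $\theta\in\Theta(\rho-\xi)$.

*Cells.* Let $T$ be the total light count. Reject if $T$ or a heavy count deviates from its null mean $m$ by more than $K'\sqrt{1+m}$. The null probability is $o(1)$, by Chebyshev's inequality for $T$ and Bernstein's inequality for the heavy counts. We may now assume
$$\delta_i=O(K'\sqrt{\lambda_i})\quad(i\in H),\qquad\mu(L)-\Lambda=O(K'\sqrt{1+\Lambda}).$$
Put $y_i=\tau\delta_i$ and $y_0=\tau(\mu(L)-\Lambda)$. Form $G_i$ by adding independent $\mathcal N(0,a_i(1/s-1/c))$ noise to $\tau(X_i/c-\lambda_i)$, and treat $T$ in the same way.

For fixed $\kappa$, there are boundedly many kept cells, and their mean counts tend to infinity as $\tau_0\to0$. The central limit theorem applies, and the added noise upgrades it to convergence in total variation.

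If cell $0$ is discarded and $H\ne\emptyset$, add $y_0=O(K'\kappa^{3/2})$ to one heavy parameter. This restores $\sum y_i=0$. Since $a_i\ge\kappa$, it changes the law and the deficit by $o(1)$. If $H=\emptyset$, then $y_0=0$ already. When $\Lambda<\tau^{-1/2}$, the construction is complete, so assume otherwise.

*Separating the light total.* Put $c'=(1+\gamma)s$ and draw an independent $T'\sim\mathrm{Poi}(c'\Lambda)$. With probability $1-o(1)$, we have $T'\le T$. Keep $T'$ randomly chosen light observations. Up to $o(1)$ in total variation, they form a Poisson sample independent of the cell counts, with intensities $c'\nu$, where $\nu=\Lambda\mu|_L/\mu(L)$. For the rest of the proof, $X$ denotes this sample and $\delta=\nu-\lambda$.

Screen for $\sum_Lb_i\delta_i^2\le K$. Apply the linear screen with weights $\tau\mathbf 1_U$, which gives $\tau\sum_U\delta_i=o(1)$. Apply it also with each of
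$$g_i=\tau\mathbf 1_{I_j}(i),\qquad g_i=\lambda_i\mathbf 1_{I_j}(i),\qquad g_i=\sqrt{\tau\lambda_i}\,\mathbf 1_D(i).$$
These $O_\kappa(1)$ weight vectors have $\max g_i=O_\kappa(\tau)$ and $\sum g_i\lambda_i=O_\kappa(1)$. For each of them we may therefore assume
$$\sum_ig_i\delta_i=O_\kappa(\tau^{1/4}).\tag{10}$$

*The upper block.* Cauchy–Schwarz and (7) give
$$\tau\sum_U(\delta_i)_-\le\tfrac12\Bigl(w_U\sum_Ub_i\delta_i^2\Bigr)^{1/2}+o(1).$$
If $U$ is discarded, this is $o(1)$. Otherwise put $t=\sum_Ub_i\delta_i^2/w_U$, so that the bound is $w_U\sqrt t/2+o(1)$.

The statistic $Q=\sum_Ub_i[(X_i-c'\lambda_i)^2-X_i]$ has mean $c'^2tw_U$, and
$$Q-\mathbb EQ=\sum_Ub_i[(X_i-c'\nu_i)^2-X_i]+2c'\sum_Ub_i\delta_i(X_i-c'\nu_i).$$
We have $\sum_Ub_i^2\delta_i^2\le K\kappa^{2/3}$. Hence $\max_Ub_i\nu_i=O(\kappa^{1/3})$ and $\sum_Ub_i^2\nu_i^2=(1+o(1))w_U$. The second sum has variance $O(\kappa^{1/3})=o(w_U)$. The first has variance $(2+o(1))c'^2w_U$, and the fourth moments of its terms total
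$$O\Bigl(\sum_Ub_i^4(\nu_i^2+\nu_i^4)\Bigr)=O(\kappa^{2/3}w_U)=o(w_U^2).\tag{11}$$
Lyapunov's theorem applies. Adding noise of variance $1/s-1/c'^2$ to $Q/(c'^2\sqrt{2w_U})$ produces $G_U$ up to $o(1)$ in total variation.

*Bins and dust.* On $L\setminus U$, we have $\sum\nu_i^2=O_\kappa(1)$. Obtain $\nu^\circ$ by setting the entries larger than $\sqrt\tau$ to zero. This removes mass $O_\kappa(\tau^{-1/2})$, so (10) still holds for $\nu^\circ-\lambda$. It can only decrease overlaps and collision counts. For the kept blocks, set
$$x_j=\max\Bigl\{0,\ \frac{\sum_{I_j}(\nu_i^\circ)^2}{2v_j}-1\Bigr\},\qquad u=\max\Bigl\{2\sqrt\kappa,\ \frac{\sum_D(\nu_i^\circ)^2}{w_D}\Bigr\}.$$
By (10), taking the maximum changes $x_j$ by $O_\kappa(\tau^{1/4})$, and
$$\sum_{I_j}(\nu_i^\circ-\lambda_i)^2=2v_jx_j+O_\kappa(\tau^{1/4}).$$

Choose $i\in I_j$ with probability proportional to $\lambda_i$, and put $Z=\nu_i^\circ/\lambda_i-1$. Then $\mathbb EZ=O_\kappa(\tau^{1/4})$ and $\mathbb EZ^2\le(1+\kappa)x_j+O_\kappa(\tau^{1/4})$. By Lemma 3.1(b) and (6), the normalized deficit in all the bins is at most
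$$\sum_jm_j\psi(x_j)+\kappa\sum_jm_j+o(1)=\sum_jm_j\psi(x_j)+o(1).$$
If the dust is kept, Lemma 3.1(c) with $w=u\sqrt\tau$ gives
$$\tau\sum_D\min\{\lambda_i,\nu_i^\circ\}\ge\frac2u\sum_D\sqrt{\tau\lambda_i}\,\nu_i^\circ-\frac1{u^2}\sum_D(\nu_i^\circ)^2\ge\frac{w_D}u-o(1).$$

Together these bounds give $\mathrm{ov}(\nu)\ge\mathrm{ov}(\theta)-o(1)$. By (8) and (9), a far $\mu$ has $\Delta(\theta)\ge\rho-\xi$.

In each kept bin and in the kept dust, count the atoms seen at least twice, and thin the count by $s/c'^2$. These counts dominate the corresponding counts under $\nu^\circ$. By Lemma 3.2(a), the latter have the laws prescribed by $\theta$, up to $o(1)$. Monotonicity now transfers the power of the block test.

Under the null, the same approximations hold with no truncation, and (6) makes dust collisions negligible. Choosing $K$, $\kappa$, and $\tau_0$ in turn makes the total loss at most $\sigma/2$. □

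## 5 Lower bounds from the block program

We state the lower bound as a transfer of tests in the opposite direction.

**Proposition 5.1.** *Let $c\ge1/2$ and $s=(1+\gamma)c\le1$. If a Poisson sample of rate $c$ admits an identity test with offset $e$, then $(s,\rho+\xi)$ is solvable with offset $e+\sigma/2$.*

*Proof.* In the block experiment, reject if some $|G_i|>K'\sqrt{a_i}$, if $|G_U|>K$, or if the Poisson counts total more than $\kappa^{-2}$. By (6), their null mean is $O(\kappa^{-3/2})$. These screens let us assume
$$|y_i|\le2K'\sqrt{a_i},\qquad t\sqrt{w_U}=O(1),\qquad x_j,u=O_\kappa(1).\tag{12}$$
We may also assume $u\ge2\sqrt\kappa$. Raising $u$ to that value increases $\Delta$ and changes the law by $o(1)$.

For each such $\theta\in\Theta(\rho+\xi)$, we build a prior that is far with probability $1-o(1)$. We then simulate its sample from the block observations, by a procedure that does not depend on $\theta$.

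*The prior.* Set $\mu_i=\lambda_i+y_i/\tau$ on $H$; these numbers are positive by (12). Put $y_0=0$ if cell $0$ is discarded. If $\Lambda<\tau^{-1/2}$, set $\mu=\lambda$ on $L$. This vector is far by (8), and its light counts can be simulated directly.

Otherwise draw independent $\nu_i=\lambda_i(1+Z_i)$ using Lemma 3.1(a), with
$$\operatorname{Var}Z_i=tb_i\ \text{ on }U,\qquad x_j\ \text{ on }I_j,\qquad u\sqrt{\tau/\lambda_i}-1\ \text{ on }D.$$
Use variance zero on a discarded upper block or bin, and use $u=1/\kappa$ on discarded dust. Atoms with $\lambda_i=0$ stay zero. Since $t=O(\kappa^{-1/8})$, we have $tb_i\le1$. Lemma 3.1(a) therefore gives $\mathbb E\,\mathrm{ov}(\nu)=\mathrm{ov}(\theta)+o(1)$. Moreover,
$$\sum_L\operatorname{Var}\nu_i\le t\kappa^{1/3}\lambda(U)+O_\kappa(1),$$
which is both $O(\Lambda)$ and $o(\tau^{-2})$. The overlap is Lipschitz in each coordinate. Hence, with probability $1-o(1)$,
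$$\nu(L)=\Lambda+O(K'\sqrt\Lambda),\qquad\mathrm{ov}(\nu)\le\mathrm{ov}(\theta)+o(1).$$
On this event, let $\mu|_L$ be the multiple of $\nu$ with mass $\Lambda+y_0/\tau$. Then $\mu$ has total mass exactly $n$, and it is far by (8) and (9).

We first simulate the unnormalized light counts $X_i\sim\mathrm{Poi}(s\nu_i)$.

*Bins and dust.* Here $\nu_i=O_\kappa(\tau)$, and $r_i=s^2\mathbb E\nu_i^2/2$ has sum $O_\kappa(1)$. Within a bin, $r_i$ is proportional to $\lambda_i^2$ and sums to $s^2v_j(1+x_j)$. Within the dust, it is proportional to $\lambda_i^{3/2}$ and sums to $s^2uw_D/2$.

Thin each observed Poisson count by $s$ and allocate its points in these known proportions. This produces the variables $N_i$ of Lemma 3.2(b), and hence the counts up to $o(1)$. On discarded bins, the rates are known. On discarded dust, take $N_i=0$, at cost $O(\kappa^2)$.

*The upper block.* A discarded upper block is simulated from the null. Otherwise put
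$$Q_i=b_i[(X_i-s\lambda_i)^2-X_i],\qquad\widehat Q=\frac{\sum_UQ_i}{s\sqrt{2w_U}},\qquad z=st\sqrt{w_U/2},\qquad h_i=stb_i\lambda_i.$$
Let $1+Y_i$ be the likelihood ratio of the mixture in coordinate $i$. Under the null,
$$\mathbb EY_i^2=\cosh h_i-1,\qquad\mathbb EY_iQ_i=ts^2b_i^2\lambda_i^2,\qquad\mathbb EQ_i^2=2s^2b_i^2\lambda_i^2.$$
Thus $Y_i-tQ_i/2$ is centered, with variance $\cosh h_i-1-h_i^2/2=O(h_i^4)$. These variances sum to $o(1)$, since $\sum h_i^2=2z^2=O(1)$ and $\max h_i=o(1)$.

By (11), $\widehat Q$ is asymptotically standard normal and $\sum\mathbb E(tQ_i)^4=o(1)$. It follows that
$$\sum Y_i=z\widehat Q+o_{\mathbb P}(1),\qquad\sum Y_i^2=z^2+o_{\mathbb P}(1),\qquad\max|Y_i|=o_{\mathbb P}(1).$$
Couple the null counts with a standard normal $G$ so that $\widehat Q-G=o_{\mathbb P}(1)$. This coupling does not involve $t$. Expanding the logarithm gives
$$\prod_U(1+Y_i)-e^{zG-z^2/2}=o_{\mathbb P}(1).$$
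Both terms are nonnegative with mean one, and the second is uniformly integrable. The difference is therefore $o(1)$ in $L^1$. Consequently, the conditional law of the counts given $G$ maps $\mathcal N(z,1)$ to within $o(1)$ of the desired mixture. We obtain its input by adding noise to $sG_U$.

*Cells and normalization.* Add noise to each $G_i$ to make its variance $a_i/c$, and round $c(\lambda_i+G_i/\tau)$ to the nearest nonnegative integer. By (12) and the Poisson local limit theorem, this simulates the heavy counts. The same operation simulates $T\sim\mathrm{Poi}(c\mu(L))$. If cell $0$ is discarded, draw $T$ from the null.

Since $s=(1+\gamma)c$, the unnormalized light sample has at least $T$ points with probability $1-o(1)$. Keep $T$ of them at random. Given $\nu$, these are independent draws from $\nu/\nu(L)=\mu|_L/\mu(L)$. We have thus simulated a rate-$c$ sample from the prior, up to $o(1)$.

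The same procedure maps the null to within $o(1)$ of the null, using (6) for the dust. Apply the identity test to its output. □

## 6 Stability of the block program

The constants in the next proposition do not depend on the number of blocks or cells. We can therefore choose them before making the approximations of Sections 4 and 5.

**Proposition 6.1.** *There are $\sigma,\xi>0$, depending only on $\alpha,\beta,\gamma$, with the following property for all sufficiently small $\kappa$ and $\tau_0$. If $1/2\le s\le2$ and $(s,\rho')$ is solvable with offset $\sigma$, then $((1+4\gamma)s,\rho'-2\xi)$ is solvable with offset $-\sigma$.*

### 6.1 A common parametrization

For $i\in H$, put $\tilde a_i=\min\{a_i,\sum_{j\ne i}a_j\}$, where the sum is over kept cells, and put $w_i=\tilde a_i^{2/3}$. If $w_i=0$, then $y_i=0$ and we omit that coordinate. For a kept bin, put
$$z_j=\frac{2v_j}{m_j},\qquad x_j^*=\min\{z_j^{-1/2},z_j^{-2/3}\},\qquad w_j=m_j\min\{z_j^{1/2},z_j^{-1/3}\}=2v_jx_j^*\min\{1,x_j^*\}.$$
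Since $z_j$ is an average of $\lambda_i/\tau$ over the bin, $w_j$ is within a factor $1+\kappa$ of $\sum_{I_j}f(\lambda_i,\tau)$.

Let $w_H$ and $w_L$ be the total weights of the heavy cells and the kept light blocks. Discarded blocks have total weight $o(1)$. Discarding cell $0$ changes at most two heavy weights, each by at most $\kappa^2$. Thus $w_H+w_L=\Omega(\tau)+o(1)$, and
$$1/2\le w_H+w_L\le3.$$

From now on, $j$ ranges over all kept light blocks. Put $t_U=t$, $t_D=u$, and $t_j=x_j/x_j^*$ for a bin. Write (2) as $\Delta=h+d(\mathbf t)$, where
$$h=\sum_H(y_i)_-,\qquad d(\mathbf t)=\tau\lambda(D)+\sum_jd_j(t_j).$$
Every $d_j$ is concave, and
$$\tfrac14w_j\min\{t^{-1/2},t^{-2}\}\le d_j'(t)\le w_j\max\{t^{-1/2},t^{-2}\}.\tag{13}$$
This is immediate for $U$ and $D$. For a bin, put $\chi(x)=\min\{x^{-1/2},x^{-2}\}$ and use $\chi/4\le\psi'\le\chi$ and $m_jx_j^*\chi(x_j^*)=w_j$.

Increasing every $t_j$ by $\iota\le1$ changes the law by $O(\sqrt\iota)$ in total variation. Indeed, the squared Hellinger distance in block $j$ is $O(\iota w_j)$. For a bin, this follows from the bound $sv_j\min\{\iota x_j^*,(\iota x_j^*)^2\}$.

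Define the signal
$$\Gamma(\theta)=\sum_H\frac{y_i^2}{w_i}+\sum_jw_jt_j.$$
Let $\widetilde G_i$ be $G_i$ if $\tilde a_i=a_i$, and minus the sum of the other cell observations otherwise. It has law $\mathcal N(y_i,\tilde a_i/s)$, and the second case occurs for at most one $i$. Then
$$W=\sum_H\frac{\widetilde G_i^2-\tilde a_i/s}{w_i}+\sqrt{2w_U}\,G_U+\sum_{\text{bins}}2\min\{1,x_j^*\}\Bigl(\frac{C_j}s-v_j\Bigr)+\frac{2C_D}s$$
has mean $\Gamma$. A heavy term has variance $O(w_i+y_i^2/w_i)$, and a light term has variance $O(w_j+w_jt_j)$. Hence $\operatorname{Var}W=O(1+\Gamma)$ whenever $s$ is bounded below.

### 6.2 Proof of Proposition 6.1

*A prior close to the null.* Fix a small $\iota>0$ and set every $t_j=\iota$. Order the heavy cells by decreasing $a_i$.

If $w_1\ge w_H/2$, put $y_1=-\sqrt\iota\,w_1$ and distribute the opposite amount among the other cells in proportion to their variances. The squared standardized shift is at most $2s\iota\tilde a_1^{1/3}=O(\iota)$.

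Otherwise pair the heavy cells as $(1,2),(3,4),\dots$. Give pair $(i-1,i)$ the shift $\pm\sqrt\iota\,w_i(1,-1)$, with independent signs. Here $w_i=a_i^{2/3}$, so the Gaussian mixture satisfies
$$1+\chi^2\le\prod_{i\text{ even}}\cosh(2s\iota a_i^{1/3})=1+O(\iota^2).$$
Also $\sum_{i\text{ even}}w_i\ge(w_H-w_1)/2$.

In either case, $h\ge\sqrt\iota\,w_H/4$ on every draw, and the whole mixture is within $O(\sqrt\iota)$ of the null. If $w_H=0$, take $y=0$.

Require $\sigma\le(1-\alpha-\beta)/4$. For $\iota$ small in terms of $\alpha,\beta$, the assumed test rules out that this prior is supported on $\Theta(\rho')$. Therefore
$$\rho'>d(\iota\mathbf 1)+\sqrt\iota\,w_H/4.\tag{14}$$

*Lowering the errors.* Concavity and (13) give
$$d(\mathbf t)\le d(\tfrac\iota2\mathbf 1)+4\iota^{-2}\Gamma,\qquad d(\iota\mathbf 1)-d(\tfrac\iota2\mathbf 1)\ge\sqrt\iota\,w_L/8.$$
Cauchy–Schwarz gives $h\le\sqrt{3\Gamma}$. By (14), every $\theta\in\Theta(\rho')$ satisfies
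$$\sqrt{3\Gamma}+4\iota^{-2}\Gamma\ge\sqrt\iota/16.$$
Lemma 3.3 therefore supplies a weak test at level $\gamma s$.

Data at level $s$ can be formed from $1/\gamma$ independent pieces at level $\gamma s$. For $\sigma$ small in terms of $\alpha,\beta,\gamma$, Lemma 3.4 gives a test $\phi$ at level $(1+2\gamma)s$ with offset $-3\sigma$ against $\Theta(\rho')$.

*Lowering the radius.* Choose $\iota'>0$ small and $K$ large in terms of $\sigma$. Let $\theta\in\Theta(\rho'-2\xi)$ have $\Gamma\le K$. Form $\theta^+$ by multiplying $y$ by $\sqrt{1+\gamma}$ and adding $\iota'$ to every $t_j$. By (13) and Jensen's inequality,
$$\Delta(\theta^+)-\Delta(\theta)\ge\frac{\gamma h}3+\frac{\iota'}4\sum_j\frac{w_j}{(2+t_j)^2}\ge\frac{\gamma h}3+\frac{\iota'w_L^3}{4(6+K)^2}.\tag{15}$$
Integrating the upper bound in (13) and using (14) also gives
$$h\ge\sqrt\iota\,w_H/4-w_L/\iota-2\sqrt{Kw_L}-2\xi.$$
If $w_L$ and $\xi$ are below a small constant depending on $\iota$ and $K$, then $h\ge\sqrt\iota/32$. If $w_L$ is above that constant, the last term of (15) is bounded below. Thus a sufficiently small $\xi$, depending only on $\alpha,\beta,\gamma$, ensures $\theta^+\in\Theta(\rho')$.

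Given data at level $(1+4\gamma)s$, screen for $\Gamma\le K$ using $W$. Multiply the cell observations by $\sqrt{1+\gamma}$, lower all observations to level $(1+2\gamma)s$, and apply $\phi$. The null maps to the null, and $\theta$ maps to within $O(\sqrt{\iota'})$ of $\theta^+$. The additional errors total at most $2\sigma$. □

## 7 The front program

Assume $\Omega(\tau_0)\le2$ and put $S=5\tau_0^{-3}$. Every $\min\{\lambda_i,n-\lambda_i\}$ is then at most $2^{3/2}\tau_0^{-2}$. It follows that
$$n-\lambda_1\le S\quad\text{if }q_1>1/2,\qquad\sum_i\lambda_i^{3/2}\le S\quad\text{if }q_1\le1/2.$$
Constants in this section may depend on $S$. The reduction will not change the radius, so we need stability only in the errors.

### 7.1 Lowering the errors

**Lemma 7.1.** *There is $\sigma'>0$, depending only on $\alpha,\beta,\gamma,S$, such that the following holds for all sufficiently large $n$. An identity test at rate $c\in[1/2,1]$ with offset $2\sigma'$ yields one at rate $(1+2\gamma)c$ with offset $-2\sigma'$.*

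*Proof.* Put $e_0=(1-\alpha-\beta)/8$. By Lemma 3.4, it suffices to turn the existence of a test with offset $e_0$ into a weak test at rate $\gamma c$ with a uniform margin.

*Case $q_1>1/2$.* Let $N$ be the total count on $F$. Modify the test to reject when $N>N_0$, for a large constant $N_0$, and to replace the first count by an independent null copy. Alternatives with $\mu(F)>4N_0$ are rejected with high probability. For the others, the replacement costs $O(N_0/\sqrt n)$. The resulting test $\phi$ uses only $F$ and has offset $2e_0$.

Put $\phi_0=\phi-(1+\alpha-\beta)/2$. Its mean is at most $-2e_0$ under the null and at least $2e_0$ under each alternative. Also $\phi_0\ge4e_0$ when $N>N_0$. Comparing Poisson probabilities gives
$$\mathbb E_{\gamma c\mu}[\phi_0\gamma^{-N}]=e^{(1-\gamma)c\mu(F)}\,\mathbb E_{c\mu}\phi_0.$$

Consider $Y=\phi_0\gamma^{-\min\{N,N_1\}}$, where $N_1\ge N_0$. It is at least $4e_0$ when $N>N_0$, and at least $-\gamma^{-N_0}$ otherwise. Its mean is therefore at least $e_0$ once $\mu(F)$ exceeds a constant $S'\ge S$ independent of $N_1$. For $\mu(F)\le S'$, a large $N_1$ makes the truncation change the displayed expectation by at most $e_0$. Thus $\gamma^{N_1}Y$ is a weak test.

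*Case $q_1\le1/2$.* Fix a small $\iota>0$. Call an atom *small* if $\sqrt{\lambda_i}<\iota^2/(8S)$. The other atoms have bounded number and bounded total mass. For large $n$, choose $u$ so that
$$g_i=\min\{1,u\sqrt{\lambda_i}\},\qquad\sum_{\rm small}g_i\lambda_i=\iota.$$
Then $u\ge\iota/S$ and $\sum_{\rm small}\lambda_i^2\le\iota^2/8$. Put
$$\Gamma=\sum_i\delta_i^2+\Bigl(\sum_{\rm small}g_i\delta_i\Bigr)^2.$$
Keeping each observation of a small atom $i$ with probability $g_i$ produces a single Poisson count. Add its quadratic statistic to the unweighted quadratic statistic of all the counts. After rescaling, this is an unbiased estimator of $\Gamma$ satisfying (5). By Lemma 3.3, it remains to bound $\Gamma$ below on far vectors.

Suppose a far $\mu$ has $\Gamma$ sufficiently small in terms of $\iota$ and $S$. Apply Lemma 3.1(c) to $g_i^2/u^2\le\lambda_i$, with $w=\iota u$. It gives
$$\sum_{\rm small}\min\{\lambda_i,\mu_i\}\ge\frac1{u^2}\Bigl(\frac2\iota\sum_{\rm small}g_i\mu_i-\frac1{\iota^2}\sum_{\rm small}\mu_i^2\Bigr)\ge\frac1{u^2}.$$

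Define a random $\nu$ that equals $\mu$ outside the small atoms. On small atoms with $0<g_i<1$, independently put $\nu_i=g_i$ with probability $\lambda_i/g_i$. Set all remaining entries to zero. The expected $\lambda$-mass of the support of the small part is at most $\iota/u^2$. With probability at least $1-\iota$, this mass is at most $1/u^2$.

The small atoms with $g_i=1$ have total $\lambda$-mass at most $\iota$, and $\sum\operatorname{Var}\nu_i\le\iota$. Outside the small atoms, $\sum|\delta_i|\le\iota$. By (4), the Poisson mixture is within $3\iota$ of the null.

With probability $1-O(\iota)$, the total mass of $\nu$ is within one of $n$. Rescaling its small part to correct the total preserves the support and costs $O(n^{-1/2})$ in total variation. The resulting prior has overlap at most that of $\mu$, and hence is far, with probability $1-O(\iota)$. For small $\iota$ and large $n$, this contradicts the assumed test. □

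### 7.2 Comparing the two problems

**Proposition 7.2.** *Let $M$ and then $n_1$ be sufficiently large. A test with offset $e$ for either the front experiment or the rate-one identity problem yields a test with offset $e+\sigma'$ for the other.*

*Proof.* Fix a large screening constant $K$. Here $o(1)$ refers to taking $M$ large and then $n_1$ large.

Suppose $q_1>1/2$. The distance $n\,\mathrm{TV}(p,q)$ is the larger of the excess and the deficit on $F$. A front test is therefore already an identity test. Conversely, reject if the front count exceeds $3M$, and otherwise draw the first count from the null. We need only consider $\nu(F)\le4M$. Then $(n-\nu(F),\nu)$ is far, and the simulation error is $O(M/\sqrt n)$.

Now suppose $q_1\le1/2$, and call the complement of $F$ the *bulk*. We have $\sqrt\ell\le S/M$, $B\le S$, and $\lambda(F)\le M+S$. On the bulk, put $g_i=\sqrt{\lambda_i}/B$. Then
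$$\max g_i\le M^{-1/4},\qquad\sum g_i\lambda_i\le1,\qquad\sum_{\rm bulk}\lambda_i^2\le S^2/M.$$

*From a front test to an identity test.* Reject if a bulk atom is seen twice, and otherwise apply the front test with $C=0$. The additional null error is $o(1)$. Use the quadratic screen, the total front count, and the linear screen to assume
$$\sum_i\mu_i^2\le K_1:=2K+2S^{4/3},\qquad\mu(F)\ge M/2,\qquad\sum_{\rm bulk}g_i\delta_i=o(1).$$

First suppose $B=\sum_{\rm bulk}\lambda_i^{3/2}$. Obtain $\mu^\circ$ by setting the bulk entries above $M^{-1/8}$ to zero. This changes $\sum g_i\mu_i$ by at most $K_1M^{-1/8}$, so $\sum g_i\mu_i^\circ\ge1-\zeta$ with $0<\zeta=o(1)$. Put $u=\max\{\sum_{\rm bulk}(\mu_i^\circ)^2,M^{-1/2}\}$.

Lemma 3.1(c), with $w=u/((1-\zeta)B)$, bounds the bulk overlap below by $(1-\zeta)^2B^2/u$. Hence $(\mu|_F,v)$ satisfies (3) for $v=u/(2(1-\zeta)^2)$. By Lemma 3.2(a), the probability of no bulk collision is at most $e^{-v}+o(1)$. The type-II bound follows.

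Next suppose $B=M^{1/4}\sqrt\ell$. The front atoms with $\mu_i\le4K_1/M$ carry $\mu$-mass at least $M/4$. Each satisfies
$$\min\{\lambda_i,\mu_i\}\ge\mu_i\,\ell M/(4K_1).$$
Delete such atoms with total mass between $M^{-1/4}$ and $2M^{-1/4}$, and call the resulting front vector $\nu$. The overlap falls by at least $\ell M^{3/4}/(4K_1)$. For $v=M^{-1/8}$, this exceeds $B^2/(2v)=\ell M^{5/8}/2$. So $(\nu,v)$ satisfies (3), and its law is within $o(1)$ of that of $(\mu|_F,0)$.

*From an identity test to a front test.* Reject if $C\ge1$ or the front count exceeds $3M$. Otherwise fill the bulk with independent $\mathrm{Bernoulli}(\lambda_i)$ counts and apply the identity test. The null error changes by $o(1)$, and we may assume $v\le K$ and $\nu(F)\le4M$.

Put $u=2v+M^{-1/8}$. Independently give each positive bulk atom intensity $ug_i$ with probability $\lambda_i/(ug_i)\le S^2/(Mu)$, and intensity zero otherwise. The $\lambda$-mass of this support has mean at most $B^2/u$ and variance at most $\ell B^2/u\le B^4M^{-1/2}/u$. Since
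$$\frac{B^2}{2v}-\frac{B^2}u\ge\frac{B^2M^{-1/8}}{u^2},$$
this mass is at most $B^2/(2v)$ with probability $1-O(M^{-1/4})$.

Rescale the bulk to have mass $n-\nu(F)$. The factor is $1+O(M/n)$ with probability $1-o(1)$, so the law changes by $o(1)$. By (3), the resulting vector is far with probability $1-o(1)$.

In Lemma 3.2(b), all the $N_i$ vanish with probability at least $e^{-u/2}=e^{-v}-o(1)$. On that event, the bulk counts have exactly our Bernoulli law. Thus the acceptance probability of the front test is at most that of the identity test under this prior, plus $o(1)$. □

## 8 From Poisson samples to the sample-root characterization

Choose $\gamma$ small in terms of $\eta$. Take $\sigma$ and $\xi$ from Proposition 6.1, and then $\kappa$ and $\tau_0$ from Sections 4–6. Next take $\sigma'$ from Lemma 7.1, and finally choose $M$ and $n_1$.

In the block case, say that $n$ *passes weakly* if $(1,\rho+\xi)$ is solvable with offset $\sigma$. Say that it *passes strongly* if $(1,\rho-\xi)$ is solvable with offset $-\sigma$. In the front case, use offsets $\sigma'$ and $-\sigma'$ with the alternatives unchanged. Passing strongly implies $V_n\le\beta$, which implies passing weakly.

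**Proposition 8.1.** *Let $n\ge n_1$. If $n$ passes weakly, then $N^*\le(1+10\gamma)n$. If $N^*\le(1-10\gamma)n$, then $n$ passes strongly.*

*Proof.* Suppose $n$ passes weakly. In the block case, Propositions 6.1 and 4.1 give an identity test at rate $(1+\gamma)^2(1+4\gamma)$ with offset $-\sigma/2$. In the front case, Proposition 7.2 and Lemma 7.1 give one at rate $1+2\gamma$ with offset $-2\sigma'$. Either test can be run on $\lfloor(1+10\gamma)n\rfloor$ samples, except with probability $O(1/(\gamma^2n))$. The negative offset absorbs this probability.

Conversely, suppose $N^*\le(1-10\gamma)n$. Every rate $c\in[1-5\gamma,1]$ then admits a test with offset $O(1/(\gamma^2n))$. In the block case, take $c=1/((1+\gamma)(1+4\gamma))$ and apply Propositions 5.1 and 6.1. In the front case, take $c=1/(1+2\gamma)$ and apply Lemma 7.1 and Proposition 7.2. □

Taking $(1-10\gamma)^{-1}\le1+\eta$ proves the statistical assertions of Theorem 2.1.

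## 9 Computation

It suffices to have a procedure that accepts every $n$ that passes strongly, and accepts only values that pass weakly. Run it on $n=n_1(1+\gamma)^j$ for $j=0,1,\dots$. At the first acceptance, return $\widehat N=\lfloor(1+10\gamma)n\rfloor$. Proposition 8.1 gives
$$N^*\le\widehat N\le\max\Bigl\{2n_1,\ \frac{(1+10\gamma)(1+\gamma)}{1-10\gamma}N^*\Bigr\}.$$
This is the required bound for small $\gamma$. We may assume $\varepsilon<1$. Learning $p$ shows that $N^*=O(k/\varepsilon^2)$, so there are $O(1+\log(k/\varepsilon))$ steps.

Evaluating $\Omega$ to constant relative accuracy either certifies $\Omega(\tau_0)\le2$ or lets us find a rational $\tau\le\tau_0$ with $1\le\Omega(\tau)\le2$. The resulting partition uses only rational comparisons.

**The block case.** Use the screens of Section 5, with errors below $\sigma/4$. They restrict the parameters to (12), and we may take $u\ge2\sqrt\kappa$. Use $y_i/\sqrt{a_i}$ as coordinates for all cells except one of largest variance, whose parameter is determined by $\sum y_i=0$. The other cells have $a_i=O(1)$, since $w_H\le3$.

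On this bounded set, the laws and $\Delta$ are uniformly continuous, with moduli independent of the instance. A sufficiently fine grid therefore gives a bounded subset of $\Theta(\rho-\xi)$ that approximates every screened member of $\Theta(\rho+\xi)$ within $\sigma/4$ in total variation.

Partition the standardized observation space into boundedly many small boxes and one remainder. For a fine enough partition, a single kernel recovers each grid law and the null from its box probabilities, within $\sigma/4$. Program (1) is now a finite linear program of bounded size. Solve it with numerical error much smaller than $\sigma$, and accept if it has a solution with offset zero. Strong passing guarantees acceptance. An accepted solution, combined with the screens, proves weak passing.

**The front case.** Reject whenever $C\ge1$ or the front count exceeds $3M$. For large $M$, this screens for $\nu(F)\le4M$ with errors below $\sigma'/4$. The test has at most $(k+1)^{3M}$ remaining values.

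To discretize an alternative, put $E=\{i\in F:\nu_i>\lambda_i\}$ and fix a large integer $J$. Draw $\lceil J\nu(E)\rceil$ labels from $E$ and $\lfloor J\nu(F\setminus E)\rfloor$ labels from $F\setminus E$, independently and in proportion to $\nu$. Let $\nu'$ place mass $1/J$ on each draw.

Then $\nu'(E)\ge\nu(E)$ and $\nu'(F\setminus E)\le\nu(F\setminus E)$. The excess and deficit do not decrease, and the overlap does not increase. So every realization is an alternative at the exact radius, with the same $v$. A Poisson sample uses some draw twice with probability $O(M/J)$. Hence the mixture over $\nu'$ is within $O(M/J)$ of the original law.

It therefore suffices to impose (1) on vectors with entries in $J^{-1}\mathbb Z$ and mass at most $4M+1$. There are $(k+1)^{O(MJ)}$ of them. In (3), only the infimum of the admissible $v$ matters, and it is explicit. Compute the coefficients to inverse-polynomial accuracy, solve this polynomial-size linear program, and accept as before. This completes the proof of Theorem 2.1. □

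## A Two explicit constants

Let $\Phi$ be the standard normal distribution function, and put $z_\alpha=\Phi^{-1}(1-\alpha)$. In both examples, we apply the two implications of Theorem 2.1 near the claimed sample size and then let $\eta\to0$. The proof allows $\kappa$ to be as small as we wish.

**The boundary instance.** Let $q=(1-a,a/k,\dots,a/k)$ and $\varepsilon=a\le1/4$, with $k\to\infty$. When $na\asymp k^{2/5}$, we have $\tau\asymp k^{-1/5}$. The largest atom is heavy, all others are dust, and $a_0\asymp w_D\asymp1$. Constraint (2) becomes $y_1\le-w_D/u$.

The two cells reduce to one observation $\mathcal N(z,1)$, where $z=-y_1/(\tau\sqrt{na(1-a)})$. The dust count has mean $v=uw_D/2$. In these coordinates, the alternatives are $z,v>0$ with
$$zv\ge A_n:=\frac{(na)^{5/2}}{2k\sqrt{1-a}}.$$
The test that rejects on any collision, or when the Gaussian exceeds $z_\alpha$, is most powerful against each alternative. Thus $V_n=\sup_{z>0}e^{-A_n/z}\Phi(z_\alpha-z)$. This is at most $\beta$ exactly when
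$$A_n\ge A_*:=\max_{z>0}\ z\log\frac{\Phi(z_\alpha-z)}\beta.$$
Hence $N^*\sim(2A_*)^{2/5}(1-a)^{1/5}k^{2/5}/a$. For $\alpha=\beta=1/3$, we have $A_*\approx0.176$ and $c_*=(2A_*)^{2/5}\approx0.658$.

**Small relative perturbations.** Put $P=\sum_iq_i^{2/3}$. Consider a sequence of instances with $q_1^{2/3}/P\to0$ and $\varepsilon=o(q_k^{1/3}P)$. When $n\asymp P^{3/2}/\varepsilon^2$, we have $\tau^2\lambda_1\to0$ and $\lambda_k/\tau\to\infty$. All atoms eventually lie in $U$.

The program is then a one-sided Gaussian test. Its least alternative has $w_U\sqrt t/2=\tau n\varepsilon$, and therefore mean $2\sqrt2\,n\varepsilon^2/P^{3/2}$. It follows that
$$N^*\sim\frac{(z_\alpha+z_\beta)\,P^{3/2}}{2\sqrt2\,\varepsilon^2}.$$
For uniform $q$, this agrees with the constant in [Kip23, Kip26].
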